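# The Optimal Efficiency of High-Dimensional Search under Fitness-Proportional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

How fast can a search strategy converge if every function value carries an independent relative error? For normal errors of standard deviation $\sigma$ and large dimension $N$, the best possible rate is determined up to a relative error $O((\ln N/N)^{1/4})$, uniformly in $\sigma>0$. The distance to the optimizer decays like $\exp(-\nu T/N)$ in the number $T$ of evaluations, where $\nu$ is the positive root of $2\sinh^2\nu=s\nu$ and $s=(2+\sigma^{-2})/N$. Any strategy can be faster only on a null set of optimizer locations. The same law holds on the sphere, on every ellipsoid, and on a class of possibly multimodal functions with a nondegenerate minimum of value zero. On this class, a single strategy that knows only $N$ attains the law with $s=\sigma^{-2}/N$ for every centered error distribution of variance $\sigma^2$. In the customary scaling $\sigma\propto1/N$, the optimal $\nu$ grows like $\frac12\ln(N\ln N)$, whereas basic SPSA stays at $1/4$.

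Keywords: noisy optimization, multiplicative noise, optimal convergence rate, stochastic approximation, evolution strategy

## 1. Introduction

A comparison of two strategies shows which one is faster, but not how far either is from the best possible. Finck and Beyer [1] placed Simultaneous Perturbation Stochastic Approximation (SPSA) [2] and Evolution Strategies (ESs) [3] on a common scale. A strategy has *efficiency* $\nu$ if $T$ evaluations reduce its distance to the optimizer by about $\exp(-\nu T/N)$. On the sphere with noise proportional to the function value, and for $N\to\infty$, they obtained $1/4$ for SPSA, against $0.202$ for the $(\mu/\mu_I,\lambda)$-ES [4]. Optimally weighted recombination reaches $1/2$ [5], and further strategies were compared in [6].

The present work determines the upper end of this scale. For $s>0$, let $\Psi(s)$ be the unique positive solution of

$$\boxed{\,2\sinh^2\Psi=s\,\Psi\,}\tag{1}$$

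The results concern large $N$ and the *regular* functions of Section 2. These have a nondegenerate minimum of value zero, and they include all ellipsoids and the Rastrigin function. Let $\sigma^2$ be the variance of the independent relative errors. Up to factors $1+O((\ln N/N)^{1/4})$, the following statements are proved.

- For normal errors and every $\sigma>0$, each strategy has efficiency at most $\Psi((2+\sigma^{-2})/N)$ for almost every location of the optimizer. This holds even if it knows the function up to translation.
- This value is attained by a strategy that knows $\sigma$ but not the function.
- One strategy that knows only $N$ attains $\Psi(\sigma^{-2}/N)$ for every centered error distribution. For $\sigma^2\le\exp(N^{1/4})$, no better guarantee in terms of the variance exists.

In the normalization $\sigma=2\sigma_\epsilon^*/N$ of [1], with normal errors and fixed $\sigma_\epsilon^*>0$, the optimal efficiency is therefore

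$$\frac12\ln\frac{N\ln N}{4\sigma_\epsilon^{*2}}+o(1).\tag{2}$$

Earlier rigorous work on this kind of noise mainly treats particular strategies. Jebalia, Auger and Hansen [7] gave conditions for convergence and divergence of the scale-invariant $(1+1)$-ES. Cauwet [8] obtained log-linear convergence with fixed resampling when the noise vanishes slightly faster than the function. Chen and Wild [9] analyzed a randomized difference method under bounded multiplicative noise. Bounds for whole classes of strategies are known for additive noise [10, 11], under a locality assumption [12], and for comparison-based search [13]. None of these results gives the optimal rate for proportional noise.

The main difficulty is the bound for all strategies. A Gaussian channel calculation with isotropic uncertainty about the optimizer suggests the answer $\frac12\ln(1+s)$. This is too small, because a strategy can keep its uncertainty anisotropic and measure where it is largest. The proof limits this advantage by a balance between two facts. An informative evaluation must reduce the posterior variance, and the posterior variance cannot fall faster than information arrives.

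Several ingredients have precedents. Ding, Peres, Ranade and Zhai [14] used quantized side information on the size of the error in a scalar control problem with multiplicative noise. Bounding accuracy by information is the standard data-rate argument [15]. Repeated linear refinement goes back to Schalkwijk and Kailath [16], and a cyclic version occurs in Kramer's feedback codes [17]. Deterministic perturbation cycles were used for SPSA in [18]. Long trial steps combined with short moves are known as rescaled mutations [3].

Section 2 introduces the model and a cyclic strategy, whose dynamics are derived in Section 3. Section 4 proves the matching bound. Section 5 compares the optimum with SPSA and ESs, and Section 6 concludes. Two calculations are deferred to the appendices.

## 2. The Model and the Basic Algorithm

A function $F:\mathbb R^N\to[0,\infty)$ is called *regular* if $\inf_{\|z\|\ge1}F(z)>0$ and

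$$F(z)=z^{\mathrm T}Hz\;e^{b(z)},\tag{3}$$

where $H$ is positive definite, $b$ is uniformly continuous, and $b(0)=0$. The sphere has $H=I$ and $b=0$.

Every $C^2$ function with $F(0)=0$, $F(z)\ge c_1\|z\|^2$ and $\|\nabla F(z)\|\le c_2\|z\|$, for some $c_1,c_2>0$, is regular. Indeed, with $H=\nabla^2F(0)/2$, the function $b$ is continuous and has bounded gradient outside the unit ball. Convexity is not needed.

The objective is $f(x)=F(x-\theta)$ with unknown optimizer $\theta$. The $t$-th evaluation, at a point $x_t$, returns

$$Y_t=f(x_t)Z_t,\qquad Z_t\text{ iid},\quad \mathrm EZ_t=1,\quad\operatorname{Var}Z_t=\sigma^2\in(0,\infty).\tag{4}$$

*Normal noise* means $Z_t\sim\mathcal N(1,\sigma^2)$. *Gamma noise* means that $Z_t$ is gamma distributed with mean $1$ and shape $\sigma^{-2}$.

In (4) the noise strength belongs to the point actually evaluated. In [1] it is approximated by its value at the current iterate. That approximation is unsuitable for arbitrary strategies, since very long trial steps would then remove the noise.

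A *strategy* chooses each $x_t$ measurably from the earlier observations and an independent random seed. After $T$ evaluations it recommends a point $\hat x_T$. Memory and computation are unrestricted. Its efficiency is the random variable

$$\nu=\liminf_{T\to\infty}\frac NT\ln\frac1{\|\hat x_T-\theta\|}.\tag{5}$$

Throughout, $N$ exceeds a sufficiently large absolute constant, and

$$k=\lfloor N^{1/3}\rfloor,\qquad\delta=(\ln N/N)^{1/4}.$$

In particular $1/k\le\delta$. The letter $C$ denotes absolute constants, which may change from line to line. The following facts are proved in Appendix A.

**Lemma 1.** *The function $\Psi$ is well defined and increasing. Moreover:*

*(a) $\Psi(\gamma s)\le\gamma\Psi(s)$ for $\gamma\ge1$;*

*(b) $\frac12\ln(1+s)<\Psi(s)\le s/2$;*

*(c) $\Psi(\gamma s)\ge\gamma(1-\gamma s/2)\Psi(s)$ for $\gamma>0$;*

*(d) $\Psi(s)=\frac12\ln(s\ln s)+o(1)$ as $s\to\infty$.*

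The basic strategy is given in Alg. 1. A *measurement* is the mean of $W$ evaluations at one point. The $e_i$ are the coordinate vectors, and $\Pi_{2r}$ is the projection onto the centered ball of radius $2r$. The recommendation is the current point $x$.

**Algorithm 1** Cyclic strategy

```
Input: start point x, variance bound σ²
 1: s = 1/(Nσ²),  W = ⌈1/(ks)⌉,  L = Ψ(Ws),  κ = 1 − exp(−2L)
 2: split {1,…,N} into k blocks of size ⌊N/k⌋ or ⌈N/k⌉
 3: for each block B, in cyclic order and indefinitely, do
 4:    y′, y″ = two independent means of k measurements at x
 5:    if y′ > 0 then
 6:       r = √y′
 7:       y_i = one measurement at x + r e_i     (i ∈ B)
 8:       d_i = (y″ + r² − y_i)/(2r)             (i ∈ B)
 9:       x_B = x_B + Π_{2r}(κ d)
10:    end if
11: end for
```

Lines 4–6 make the trial step about as long as the distance to the optimizer. Lines 7–8 estimate each coordinate of the block from a single measurement and a shared baseline. Line 9 applies a damped correction. The projection limits the damage done by a poor value of $y'$.

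## 3. Analysis of the Dynamical Behavior

The effect of one step is derived first and then iterated. Afterwards, knowledge of the function and of the noise strength is removed.

### 3.1. The One-Step Error

In Sections 3.1 and 3.2, the noise has variance *at most* $\sigma^2$, and $f$ is a slightly perturbed sphere:

$$f(x)=(1+\beta(x))\|x-\theta\|^2,\qquad|\beta(x)|\le\beta_0:=\min\{1,\sigma^2\}/N^3.\tag{6}$$

Put $a=e^{-2L}=1-\kappa$ and $\varsigma^2=\sigma^2/W=1/(NWs)$. By the choice of $W$, one has $Ws\ge1/k$, and $Ws\le2/k$ unless $W=1$. Lemma 1(b), Eq. (1) and the identity $\kappa^2=4a\sinh^2L$ give

$$\min\Big\{\sigma^2,\frac k{2N}\Big\}\le\varsigma^2\le\frac kN,\qquad\kappa\ge\frac1{k+1},\qquad\kappa^2\varsigma^2N=2aL.\tag{7}$$

Consider one step, conditionally on the past. Its block $B$ has a size $n$ with $k^2\le n\le N/k+1$. Write $R=\|x-\theta\|$, and assume $R>0$, since otherwise the point does not move. Let $w$ and $w'$ be the restrictions of $\theta-x$ to $B$ before and after the step. Let $\mathcal E$ be the event $y'\ge R^2/4$.

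By Chebyshev's inequality, $\mathcal E$ fails with probability at most $2\varsigma^2/k$. In that case the move has length at most $R$, so $\|w'\|^2\le4R^2$. On $\mathcal E$ one has $\|w\|\le2r$, and the projection yields $\|w'\|\le\|w-\kappa d\|$.

First let $\beta\equiv0$. Since $f(x+re_i)=R^2+r^2-2rw_i$, the vector $d$ has conditional mean $w$ given $y'$. The triangle inequality and $2r\|w\|\le R^2+r^2$ give

$$\sum_{i\in B}\operatorname{Var}(d_i\mid y')\le\varsigma^2\,\frac{nR^4/k+(\sqrt n+1)^2(R^2+r^2)^2}{4r^2}.$$

On $\mathcal E$,

$$\frac{(R^2+r^2)^2}{4r^2}=R^2+\frac{(y'-R^2)^2}{4r^2}\le R^2+\frac{(y'-R^2)^2}{R^2},\tag{8}$$

and the last expression has expectation at most $(1+1/k)R^2$. Hence

$$\mathrm E\|w'\|^2\le a^2\|w\|^2+\kappa^2\varsigma^2\Big[\frac nk+(\sqrt n+1)^2\Big(1+\frac1k\Big)\Big]R^2+\frac{8\varsigma^2}kR^2.\tag{9}$$

For general $\beta$, each $d_i$ acquires a conditional bias of at most $3\beta_0(R^2+r^2)/(2r)$. The variance bounds grow by a factor of at most $(1+\beta_0)^2$, and the bound on the expectation of (8) remains valid. By Cauchy–Schwarz, the right-hand side of (9) grows by at most $Cn\beta_0R^2$.

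By (7), $\beta_0\le\kappa^2\varsigma^2/k$ and $\kappa^2N/k\ge1/4$. The total coefficient of $R^2$ is therefore at most $(1+C_0/k)\kappa^2\varsigma^2N/k$, with an absolute constant $C_0$. Thus

$$\boxed{\;\mathrm E\|w'\|^2\le a^2\|w\|^2+\tau R^2,\qquad\tau=\Big(1+\frac{C_0}k\Big)\frac{2aL}k\;}\tag{10}$$

### 3.2. Determining the Dynamics

The blocks are weighted by their position in the cycle. Put $\varepsilon=(C_0+2)/k$, $\lambda=(1-\varepsilon)L$ and $q=e^{-2\lambda/k}$. Define the increasing sequence

$$p_{-1}=a^2,\qquad p_j=(p_{j-1}+\tau)/q\quad(0\le j<k).$$

Its last term is $p_{k-1}=q^{-k}\big(a^2+\tau(1-q^k)/(1-q)\big)$. Therefore $p_{k-1}\le1$ is equivalent to

$$\tau\le(1-q)\frac{q^k-a^2}{1-q^k}=(1-q)\,a\,\frac{\sinh((1+\varepsilon)L)}{\sinh((1-\varepsilon)L)}.\tag{11}$$

To verify (11), let $m=\max\{1,\lambda\}$. Then

$$1-q=2e^{-\lambda/k}\sinh(\lambda/k)\ge(2\lambda/k)e^{-m/k}.$$

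The derivative of $\ln\sinh v$ with respect to $\ln v$ is $v\coth v\ge\max\{1,v\}$. So the last quotient in (11) is at least $((1+\varepsilon)/(1-\varepsilon))^m$. The right-hand side of (11) is consequently at least

$$\frac{2aL}k\big((1+\varepsilon)e^{-1/k}\big)^m\ge\tau.$$

This proves $a^2\le p_j\le1$ for all $j$.

Let $A_j$ be the squared error in the block that is due $j$ steps from now, and put $Q=\sum_{j=0}^{k-1}p_jA_j$. By (10), the value $Q'$ after the step satisfies

$$\mathrm EQ'\le\sum_{j=1}^{k-1}p_{j-1}A_j+a^2A_0+\tau\sum_{j=0}^{k-1}A_j=qQ.$$

The distance $R_i$ after $i$ steps therefore obeys

$$\mathrm ER_i^2\le a^{-2}q^iR_0^2.\tag{12}$$

A step costs at most $W(N/k+1+2k)\le(1+3/k)WN/k$ evaluations. Lemma 1 gives $L/W\ge(1-1/k)\Psi(s)$ and $L\le\max\{\Psi(s),1/k\}$. Allowing for one unfinished step, the prefactor in (12) becomes $a^{-2}q^{-1}\le e^{6L}$. This proves the first theorem.

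**Theorem 1.** *Let $f$ satisfy (6), let the iid noise have mean $1$ and variance at most $\sigma^2$, and put $s=1/(N\sigma^2)$. For every $T$, Alg. 1 satisfies*

$$\mathrm E\|\hat x_T-\theta\|^2\le e^{6\Psi(s)+1}\exp\Big(-2\Big(1-\frac Ck\Big)\Psi(s)\frac TN\Big)R_0^2.$$

### 3.3. Unknown Function and Unknown Noise Strength

Now let $F$ be any regular function, and let the noise satisfy (4). The following strategy uses only $N$. It starts with $z_0=0$ and always recommends the most recent $z_j$.

**Algorithm 2** Self-calibrating strategy, stage $j=1,2,\dots$

1. Evaluate $z_{j-1}$ and every point of $j^{-2}\mathbb Z^N\cap[-j,j]^N$ exactly $M_j=j^{3N+2}$ times each. Let $u_j$ be a point with the smallest mean.
2. For each $v$ of the form $e_i$ or $e_i+e_l$, estimate $v^{\mathrm T}Hv$ by $j^2$ times the mean of $M_j$ evaluations at $u_j+v/j$. Obtain a symmetric matrix $H_j$ by polarization.
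3. Evaluate $0$ and $e_1$ once each, and pool these values over the stages. Let $\sigma_j^2$ be $1+1/k$ times the sum of the two sample variances, divided by the sum of the two squared sample means.
4. Run Alg. 1 from $u_j$ for $T_j=\lceil e^{\sqrt j}\rceil$ evaluations, with input $\sigma_j^2$ and in the coordinates $H_j^{1/2}x$. Call the result $z_j$. If $H_j$ is not positive definite or $\sigma_j^2$ is not a positive number, set $z_j=u_j$ instead.

Below, $K$ denotes constants that may depend on $f$, $N$ and $\sigma$, but not on $j$.

Step 1 has $O(j^{3N})$ candidates. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely all their means eventually lie between $1/2$ and $3/2$ times the true values. From then on,

$$f(u_j)\le3f(z_{j-1}),\qquad f(u_j)\le Kj^{-4}.\tag{13}$$

Regularity implies $\|u_j-\theta\|=O(j^{-2})$, and so $j^2f(u_j+v/j)\to v^{\mathrm T}Hv$. Since $\sum_j1/M_j<\infty$, the same probabilistic argument gives $H_j\to H$ almost surely. At least one of $f(0)$ and $f(e_1)$ is positive, so the strong law of large numbers gives $\sigma_j^2\to(1+1/k)\sigma^2$.

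Consequently, the event

$$\mathcal A_j=\Big\{\|u_j-\theta\|\le\tfrac1j,\quad\sigma^2\le\sigma_j^2\le(1+\tfrac2k)\sigma^2,\quad(1-\tfrac{\beta_0}4)H\preceq H_j\preceq(1+\tfrac{\beta_0}4)H\Big\}$$

almost surely holds for all large $j$. It is determined before step 4 begins.

Fix a ball $U$ around $\theta$ on which $|e^{b(x-\theta)}-1|\le\beta_0/4$. Condition on a history in $\mathcal A_j$. Compare step 4 with an auxiliary run that uses the same noise variables, but in which $f$ is replaced outside $U$ by $(x-\theta)^{\mathrm T}H_j(x-\theta)$. The modified function satisfies (6) in the coordinates of step 4. The two runs agree as long as all their points lie in $U$.

In the auxiliary run, the squared trial length in step $i$ has expectation at most $2\mathrm ER_i^2$. Summing (12) over $i$ and applying Markov's inequality shows that this run leaves $U$ with probability at most $K\|u_j-\theta\|^2\le K/j^2$.

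Theorem 1, Lemma 1(a) and Markov's inequality now show that, with conditional probability at least $1-K/j^2$,

$$f(z_j)\le Kj^2e^{-2\gamma T_j/N}f(u_j),\qquad\gamma=(1-C/k)\Psi(\sigma^{-2}/N).$$

By Borel–Cantelli, this almost surely holds for all large $j$. Together with (13), it gives

$$\ln f(z_j)\le-\frac{2\gamma}N\sum_{i\le j}T_i+O(j\ln j).$$

Steps 1–3 have a cost polynomial in $j$, and $T_{j+1}=o(\sum_{i\le j}T_i)$. The number of evaluations up to the end of stage $j+1$ is therefore $(1+o(1))\sum_{i\le j}T_i$. Since $z_j\to\theta$, the value $f(z_j)$ is eventually comparable to $\|z_j-\theta\|^2$. Thus $\nu\ge\gamma$ almost surely.

### 3.4. Normal Noise and Summary

Under normal noise, the spread of repeated evaluations carries additional information about $f(x)$. Suppose $\sigma$ is known, and put $J=2+\sigma^{-2}$. If $\sigma^2\le\delta$, then $J\le(1+2\delta)\sigma^{-2}$, and Alg. 2 already attains $(1-C\delta)\Psi(J/N)$.

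Otherwise $J\le3/\delta$. Replace each evaluation by $m=\lceil1/\delta\rceil$ evaluations. Their mean and their suitably normalized sample standard deviation are independent unbiased estimators of $f(x)$. The first has relative variance $\sigma^2/m$. The second has relative variance $(1+O(1/m))/(2m)$, by the moments of the $\chi_{m-1}$ distribution.

Weighting the two by their inverse variances produces an observation of the form (4), with inverse variance at least $(1-C\delta)mJ$. Run Alg. 2 on these observations. Since $mJ/N\le\delta$, Lemma 1(a) and (c) give an efficiency per original evaluation of at least

$$(1-C\delta)\Psi(mJ/N)/m\ge(1-C\delta)\Psi(J/N).$$

The results of this section can be summarized as follows.

**Theorem 2.** *For every regular $F$, every $\theta$ and every noise satisfying (4), Alg. 2 almost surely has*

$$\nu\ge(1-CN^{-1/3})\,\Psi(\sigma^{-2}/N).$$

*For normal noise with known $\sigma$, there is a strategy, independent of $F$ and $\theta$, for which almost surely*

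$$\nu\ge(1-C\delta)\,\Psi\big((2+\sigma^{-2})/N\big).$$

## 4. A Bound for All Strategies

In this section the noise is one of the following:

- normal, with arbitrary $\sigma>0$ and $J=2+\sigma^{-2}$;
- gamma, with $\sigma^2\le\exp(N^{1/4})$ and $J=\sigma^{-2}$.

Put

$$s=J/N,\qquad\Psi=\Psi(s),\qquad\eta=e^{-N\delta^3}=N^{-1/\delta}.$$

In both cases $J\ge\eta$. Note that $\eta$ decays faster than every power of $1/N$.

A linear change of variables preserves $\nu$, so assume $H=I$. Choose $r_0>0$ such that $|b(z)-b(z')|\le\eta$ whenever $\|z-z'\|\le2r_0$. For the sphere, any $r_0$ will do.

Until Section 4.4, the optimizer $\theta$ is random. Its density is bounded by $M$ and supported in a ball $\mathcal B$ with center $c_0$ and radius $r_0$. Put $D=\ln(1+NM\operatorname{vol}\mathcal B)$. By conditioning on the seed, the strategy may be taken to be deterministic.

### 4.1. Side Information

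Before each evaluation, a message about $\theta$ is added to the history. The messages serve only the analysis. They maintain a center $c_t$ and a radius $r_t$ that make the evaluation almost linear in $\theta$.

Given $x_t$, choose a unit vector $u_t$ such that $x_t$ lies on the line $c_{t-1}+\mathbb Ru_t$. If $t>1$ and $|u_t^{\mathrm T}(\theta-c_{t-1})|\le\delta r_{t-1}$, the message is empty and the center and radius are kept.

Otherwise a *reset* occurs. Let $h_t$ be the distance of $\theta$ from the line, and put

$$j=\Big\lfloor\frac1\eta\ln\frac{r_{t-1}}{h_t}\Big\rfloor,\qquad r_t=r_{t-1}e^{-\eta j},\qquad c_t=c_{t-1}+i\eta r_tu_t,$$

where $i$ is an integer nearest to $u_t^{\mathrm T}(\theta-c_{t-1})/(\eta r_t)$. The message is $(j,i)$.

After a reset, $e^{-\eta}r_t<h_t\le r_t$ and $|u_t^{\mathrm T}(\theta-c_t)|\le\eta r_t/2$. Hence, for every $t\ge1$,

$$x_t\in c_t+\mathbb Ru_t,\qquad|u_t^{\mathrm T}(\theta-c_t)|\le\delta r_t,\qquad e^{-\eta}r_t\le\|\theta-c_t\|\le e^\eta r_t.\tag{14}$$

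The first reset has $j\ge0$. At every later reset, $h_t^2\le(e^{2\eta}-\delta^2)r_{t-1}^2$, which implies $\eta j\ge\delta^2/5$. So there are at most $1+5\delta^{-2}\ln(r_0/r_T)$ resets up to time $T$.

For given $j$, there are at most $5e^{\eta j}/\eta$ possible values of $i$. Assign the weight $1-\eta^2$ to the empty message and $\eta^4e^{-2\eta j}/10$ to $(j,i)$. These weights sum to at most $1$. Their negative logarithms are at most $2\eta^2$ and $5N\delta^3+2\eta j$, respectively. By Gibbs' inequality, the entropies of the first $T$ messages sum to at most

$$2\eta^2T+N+27N\delta\;\mathrm E\ln(r_0/r_T).\tag{15}$$

Let $\mathcal F_t$ be generated by the first $t$ messages and observations. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the $t$-th message. Write $I_t=I(\theta;\mathcal F_t)$ for the mutual information.

The Donsker–Varadhan inequality implies that, for $\varphi\ge0$ and $\mathcal F_t$-measurable $A$,

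$$\mathrm E\varphi(\theta,A)\le I_t+\ln\sup_z\mathrm Ee^{\varphi(\theta,z)}.\tag{16}$$

Take $\varphi(\theta,z)=(N-1)\ln^+(r_0/\|\theta-z\|)$. Since $\int_{\|z\|\le r_0}(r_0/\|z\|)^{N-1}dz=N\operatorname{vol}\mathcal B$, every $\mathcal F_T$-measurable point $A$ satisfies

$$(N-1)\,\mathrm E\ln^+\frac{r_0}{\|\theta-A\|}\le\Lambda:=I_T+D.\tag{17}$$

All these quantities are finite, by induction on $t$. Suppose $I_{t-1}<\infty$. The inverse distance of $\theta$ from a fixed line has an expectation bounded uniformly over lines. So (16) gives $\mathrm E\ln^+(r_0/h_t)<\infty$, and in particular $h_t>0$ almost surely. As $r_t\ge\min\{r_{t-1},h_t\}$, the bound (15) is finite at time $t$. The observation adds finite information by Lemma 2 below, so $I_t<\infty$.

### 4.2. Information and Variance in One Step

Condition on $\mathcal G_t$ and omit the index $t$. Write $x=c+dru$ with $d\in\mathbb R$, and put $w=u^{\mathrm T}(\theta-c)/r$. Then

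$$\|x-\theta\|^2=d^2r^2+\|\theta-c\|^2-2dr^2w.$$

Divide the observation by the known number $r^2(1+d^2)e^{b(x-c)}$. By (14) and the choice of $r_0$, the result is $Y=XZ$, where

$$X=1-\alpha w+\zeta,\qquad\alpha=\frac{2d}{1+d^2}\in[-1,1],\qquad|\zeta|\le C\eta.\tag{18}$$

Both $X$ and $\zeta$ are functions of $\theta$, and $|X-1|\le2\delta$. The required properties of the noise are derived in Appendix B.

**Lemma 2.** *Let $X$ be independent of $Z$, with $|X-1|\le2\delta$ and variance $v$. Put $Y=XZ$.*

*(a) $I(X;Y)\le(1+C\delta)\frac12\ln(1+Jv)$.*

*(b) There is a statistic $S=S(Y)$ with $\operatorname{Var}(S\mid X)\le(1+C\delta)/J$ and $\mathrm E[S\mid X]=\mu(X)$, where $|\mu'-1|\le4\delta$ on $[1-2\delta,1+2\delta]$.*

Define $\ell_t=\frac12\ln(1+Jv)$ if $v\ge\eta^2/\delta^2$, and $\ell_t=0$ otherwise. By Lemma 2(a),

$$I(\theta;Y_t\mid\mathcal G_t)\le(1+C\delta)\,\mathrm E\ell_t+J\eta^2/\delta^2.\tag{19}$$

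Next it is shown that a large $\ell_t$ forces the posterior variance down. Suppose $v\ge\eta^2/\delta^2$. Expressing covariances through two independent copies of $X$ gives

$$\operatorname{Cov}(\mu(X),X)\ge(1-4\delta)v,\qquad\operatorname{Var}\mu(X)\le(1+4\delta)^2v.$$

Also $|\operatorname{Cov}(\mu(X),\zeta)|\le C\eta\sqrt v\le C\delta v$. Since $|\alpha|\le1$, Eq. (18) yields $|\operatorname{Cov}(S,w)|\ge(1-C\delta)v$. By Cauchy–Schwarz,

$$\operatorname{Var}\mathrm E[w\mid Y]\ge\frac{\operatorname{Cov}(S,w)^2}{\operatorname{Var}S}\ge(1-C\delta)\frac{v^2}{v+1/J}=(1-C\delta)\frac{4\sinh^2\ell_t}J.$$

For a $\sigma$-field $\mathcal G$, let $V(\mathcal G)$ be the trace of the conditional covariance matrix of $\theta$. By the law of total variance, the observation lowers $V$ in expectation by at least $r^2\operatorname{Var}\mathrm E[w\mid Y]$. By (14), $V(\mathcal G_t)\le e^{2\eta}r^2$. Therefore

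$$\boxed{\;\mathrm E[V(\mathcal F_t)\mid\mathcal G_t]\le V(\mathcal G_t)\Big(1-(1-C\delta)\frac{4\sinh^2\ell_t}J\Big)\;}\tag{20}$$

This also holds when $\ell_t=0$. No assumption on the shape of the posterior has been used.

### 4.3. The Balance over Many Steps

By (14), and by (17) with $A=c_T$, the message cost (15) is at most $2\eta^2T+2N+C\delta\Lambda$. Lemma 1(b) gives $\Psi\ge\frac13\min\{1,s\}$. Since $s\ge\eta/N$, it follows that $\eta^2\le C\delta\Psi$. The chain rule for mutual information now gives

$$(1-C\delta)\Lambda\le\sum_{t=1}^TI(\theta;Y_t\mid\mathcal G_t)+C\delta\Psi T+2N+D.\tag{21}$$

The aim is to deduce

$$\Lambda\le(1+C\delta)\Psi T+C(N+D).\tag{22}$$

*Case $J>1/\eta$.* Here $\ln N\le\delta\ln J$. So Lemma 1(b) gives

$$\Psi\ge\tfrac12\ln(1+J)-\tfrac12\ln N\ge\tfrac12(1-\delta)\ln(1+J).$$

By Lemma 2(a) with $v\le1$, each summand in (21) is at most $(1+C\delta)\Psi$. This proves (22).

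*Case $J\le1/\eta$.* Here $J\eta^2\le\eta\min\{1,s\}$, so the last term in (19) is at most $C\delta\Psi$. With $\bar\ell=T^{-1}\sum_t\mathrm E\ell_t$, Eq. (21) becomes

$$\Lambda\le(1+C\delta)T\bar\ell+C\delta\Psi T+C(N+D).\tag{23}$$

A message does not increase $V$ in conditional expectation, and $V(\mathcal F_0)\le r_0^2$. Jensen's inequality, (20) and the convexity of $\sinh^2$ therefore give

$$\mathrm E\ln\frac{r_0^2}{V(\mathcal F_T)}\ge(1-C\delta)\frac{4T}J\sinh^2\bar\ell.$$

On the other hand, let $A=\mathrm E[\theta\mid\mathcal F_T]$. Jensen's inequality gives $\mathrm E\ln V(\mathcal F_T)\ge\mathrm E\ln\|\theta-A\|^2$. By (17), the left-hand side above is thus at most $2\Lambda/(N-1)$. Hence

$$2\sinh^2\bar\ell\le(1+C\delta)\,s\,\Lambda/T.\tag{24}$$

If $\Lambda\le\Psi T$, then (22) holds. Otherwise put $g=(1+C\delta)\Lambda/(\Psi T)>1$. By (1), Eq. (24) says that $\sinh\bar\ell\le\sqrt g\sinh\Psi$. Convexity of $\sinh$ on $[0,\infty)$ implies

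$$\bar\ell\le\sqrt g\,\Psi\le\tfrac12(1+g)\Psi.$$

Substitution into (23) gives

$$\Lambda\le(\tfrac12+C\delta)(\Lambda+\Psi T)+C(N+D),$$

and (22) follows.

Finally, (17) with $A=\hat x_T$ yields, for every strategy and every $T$,

$$\mathrm E\ln^+\frac{r_0}{\|\hat x_T-\theta\|}\le(1+C\delta)\Psi\frac TN+C\Big(1+\frac DN\Big).\tag{25}$$

### 4.4. The Almost Sure Bound and the Optimal Efficiency

Now let $\theta$ be standard normal, and run the strategy without messages. Let $\mathcal H_n$ be generated by the seed, the first $n$ observations, and the dyadic cube of side $2^{-n}$ that contains $\theta$.

Let $p$ be the density of the noise. The likelihood of an observation $y\ne0$ is $p(y/f)/f\le\sup_z|z|p(z)/|y|$, which is finite for both noise laws. Given $\mathcal H_n$, the optimizer therefore almost surely has a bounded density. For large $n$, it is supported in a ball of radius $r_0$.

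Apply (25) to the continuation of the strategy. Fatou's lemma gives $\mathrm E[\nu^+\mid\mathcal H_n]\le(1+C\delta)\Psi$ for all large $n$. The variable $\nu^+$ is thus integrable, and it is measurable with respect to the $\sigma$-field generated by all $\mathcal H_n$. By Lévy's martingale convergence theorem, $\nu^+\le(1+C\delta)\Psi$ almost surely. Fubini's theorem completes the proof of the next result.

**Theorem 3.** *Let $F$ be regular. Let the noise be normal with $J=2+\sigma^{-2}$, or gamma with $J=\sigma^{-2}\ge\exp(-N^{1/4})$. For every strategy and Lebesgue-almost every $\theta$,*

$$\nu\le(1+C\delta)\Psi(J/N)\quad\text{almost surely}.$$

*On the sphere, with $\theta$ uniform in the unit ball, one also has for every $T$*

$$\mathrm E\ln\|\hat x_T-\theta\|\ge-(1+C\delta)\Psi(J/N)\,T/N-C.$$

Call a number $\gamma$ *attainable* if some strategy, which may know $F$ and $\sigma$, has $\nu\ge\gamma$ almost surely for every $\theta$. Let $\nu^*_{\mathrm{normal}}$ be the supremum of the attainable numbers under normal noise. Let $\nu^*_{\mathrm{all}}$ be the supremum when one strategy must give this guarantee for every noise satisfying (4). Theorems 2 and 3 together give the main result.

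**Theorem 4.** *There are absolute constants $C$ and $N_0$ such that, for $N\ge N_0$ and every regular $F$,*

$$\left|\frac{\nu^*_{\mathrm{normal}}}{\Psi((2+\sigma^{-2})/N)}-1\right|\le C\Big(\frac{\ln N}N\Big)^{1/4}\qquad\text{for all }\sigma>0,$$

$$\left|\frac{\nu^*_{\mathrm{all}}}{\Psi(\sigma^{-2}/N)}-1\right|\le C\Big(\frac{\ln N}N\Big)^{1/4}\qquad\text{for }0<\sigma^2\le e^{N^{1/4}}.$$

Equation (2) follows from Lemma 1(d), because $\delta\ln N\to0$.

## 5. Comparison with SPSA and Evolution Strategies

Consider basic SPSA on the sphere with $\theta=0$ and $R=\|x\|$. It evaluates $x\pm c\Delta$ for a uniformly random sign vector $\Delta$. It averages a fixed number $W$ of such gradient estimates to a vector $g$ and moves to $x-ag$. The gains $a$ and $c$ may depend on the whole past, and even on $R$.

Under (4), the two true values $f_\pm=R^2+c^2N\pm2c\,x^{\mathrm T}\Delta$ determine the noise. They satisfy

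$$\mathrm E(f_+^2+f_-^2)=2(R^2+c^2N)^2+8c^2R^2\ge8c^2R^2(N+1),$$

with equality for $c=R/\sqrt N$. The moment calculation of [1, Appendix B] then gives $\mathrm Eg=2x$ and

$$\mathrm E\|g\|^2=\frac NW\Big(4R^2+\frac{\sigma^2\mathrm E(f_+^2+f_-^2)}{4c^2}\Big)+4R^2\Big(1-\frac1W\Big)\ge4R^2\,\frac{G+W}W,$$

where $G=N-1+N(N+1)\sigma^2/2$. Minimizing over $a$ yields

$$\mathrm E\|x-ag\|^2\ge R^2\frac G{G+W}\ge R^2e^{-W/G}.$$

An iteration costs $2W$ evaluations. Measured by the root mean square distance, as in Theorem 1, the efficiency of SPSA is therefore at most

$$\frac N{4G}=\big(1+O(1/N)\big)\frac s{2+4s},\qquad s=\frac1{N\sigma^2}.\tag{26}$$

Ideal gains with $W=1$ reach this value as $N\to\infty$. Table 1 compares it with the optimum.

| $s$ | 0.1 | 1 | 10 | 100 | $s\to\infty$ |
|---|---|---|---|---|---|
| SPSA with ideal gains | 0.042 | 0.167 | 0.238 | 0.249 | $1/4$ |
| Optimum $\Psi(s)$ | 0.050 | 0.465 | 1.825 | 3.238 | $\frac12\ln(s\ln s)+o(1)$ |

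Table 1: Limiting efficiencies on the sphere, computed from (26) and (1).

By Lemma 1(b), the ratio of $s/(2+4s)$ to $\Psi(s)$ tends to $1$ if and only if $s\to0$. Thus ideally tuned SPSA matches the guarantee of Theorem 1 exactly when $\sigma\gg N^{-1/2}$.

The customary scaling $\sigma=2\sigma_\epsilon^*/N$ lies at the opposite end, where $s\to\infty$. There the values $0.202$ and $1/2$ known for ESs [4, 5], and the value $1/4$ for SPSA, all fall short of (2) by a factor of order $\ln N$. Alg. 1 closes this gap on the sphere while storing only $O(N)$ numbers.

## 6. Summary and Conclusion

The optimal efficiency under fitness-proportional noise was determined in high dimension, both for normal noise and for the worst noise of a given variance up to $\exp(N^{1/4})$. It was shown that

a) the optimum is given by the single equation $2\sinh^2\nu=s\nu$, from very weak to very strong noise;

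b) the optimum is the same for all regular functions, so conditioning and local minima do not affect the asymptotic rate.

The results have limits. They require large $N$ and a minimum value of zero. The absolute constants were not optimized, and no simulations were carried out. On the sphere, Theorems 1 and 3 give bounds for every finite budget. For general regular functions the guarantee is asymptotic in $T$, and the grid search in Alg. 2 has a cost at least exponential in $N$.

Two questions are not settled here. The first is the exact optimum for a specified noise law that is neither normal nor gamma. The second is whether a strategy that sees only ranks can attain $\Psi(s)$ for fixed $s>0$.

## Appendix A. Properties of $\Psi$

Let $\Phi(v)=2\sinh^2(v)/v$. The quotient $\Phi(v)/v=2(\sinh(v)/v)^2$ increases from $2$ to infinity. Hence $\Phi$ is an increasing bijection of $(0,\infty)$, and $\Psi=\Phi^{-1}$. The same monotonicity gives (a) and the upper bound in (b).

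The lower bound in (b) follows from

$$\Phi\big(\tfrac12\ln(1+s)\big)=\frac{s^2}{(1+s)\ln(1+s)}<s.$$

Part (c) is trivial if $\gamma s\ge2$. Otherwise it follows from (b) and $\ln(1+x)\ge x(1-x/2)$.

As $s\to\infty$, Eq. (1) gives $e^{2\Psi}=(1+o(1))\,2\Psi s$. Thus $2\Psi\sim\ln s$, and substituting this back proves (d).

## Appendix B. Proof of Lemma 2

Put $\omega=\ln\mathrm EX-\mathrm E\ln X$. Taylor's formula gives $0\le2\omega\le(1+C\delta)v$, and $v\le4\delta^2$.

*Normal noise.* One has $\operatorname{Var}Y=v+\sigma^2\mathrm EX^2$. The normal distribution maximizes entropy at given variance, and the conditional entropy of $Y$ given $X$ is $\frac12\ln(2\pi e\sigma^2)+\mathrm E\ln X$. Therefore

$$e^{2I(X;Y)}\le\Big(1+\frac{(1+\sigma^{-2})v}{(\mathrm EX)^2}\Big)e^{2\omega}\le1+(1+C\delta)Jv.$$

Part (a) follows from $\ln(1+\gamma z)\le\gamma\ln(1+z)$ for $\gamma\ge1$.

For (b), take $S=(Y^2-Y)/(1+2\sigma^2)$. Then

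$$\mu(X)=\frac{(1+\sigma^2)X^2-X}{1+2\sigma^2},\qquad\mu'(X)=1+\frac{2(1+\sigma^2)}{1+2\sigma^2}(X-1),$$

and

$$\operatorname{Var}(S\mid X)=\frac{(2X^2-X)^2\sigma^2+2X^4\sigma^4}{(1+2\sigma^2)^2}\le\frac{1+C\delta}J.$$

*Gamma noise.* Part (b) holds with $S=Y$.

For (a), the mutual information is at most the mean relative entropy of the law of $Y$ given $X$ with respect to any fixed law. Choose the gamma law with mean $\mathrm EX$ and shape $J'=J/(1+z)$, where $z=2\omega J$.

Let $B(t)=\ln\Gamma(t)-t\ln t+t$, so that $B'(J)=\mathrm E\ln Z$. Inserting the two densities gives

$$I(X;Y)\le B(J')-B(J)-(J'-J)B'(J)+J'\omega=\int_{J'}^J(t-J')B''(t)\,dt+J'\omega.$$

The formula $(\ln\Gamma)''(t)=\int_0^\infty e^{-tx}\,x/(1-e^{-x})\,dx$ and the inequality $x/(1-e^{-x})\le1+x/2+x^2/12$ imply

$$B''(t)\le\frac1{2t^2}+\frac1{6t^3}.$$

The first term contributes $\frac12\ln(1+z)-J'\omega$ to the integral. The second contributes $\omega z/(6(1+z))\le\frac\omega6\ln(1+z)$. Hence

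$$I(X;Y)\le\Big(1+\frac\omega3\Big)\frac12\ln(1+2\omega J)\le(1+C\delta)\frac12\ln(1+Jv).\qquad\square$$
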